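\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[subsection]
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ES}{\overset{\circ}{\mathrm{ES}}}
\newcommand{\Mpost}[1]{\mathbf{M}_{\mathrm{post}}^{(#1)}}
\newcommand{\Mpre}[1]{\mathbf{M}_{\mathrm{pre}}^{(#1)}}

\title{\bf A Short Proof of Extrapolability for Angular Engression}
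\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression models for angles are often evaluated at covariate values that the training data do not cover. Pathak, Roy and Chakraborty support this practice with an extrapolability theorem for the four additive noise classes of their ANGLE framework, which they derive from a class-by-class identifiability analysis. Here the theorem is proved without identifying any parameter. The trigonometric moments of the response are shown to be real analytic in the covariate, so two models that agree on an open set agree wherever both are defined. One half-page argument handles all four classes, and no monotonicity or normalization is needed. Wrapped pre-additive models that meet the hypotheses of the theorem but are not identifiable are covered as well. Direct proofs of the population level guarantee and of strict propriety are included, so that the passage from the loss to extrapolation is self-contained.
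\end{abstract}

\section{Introduction}\label{sec:intro}

Wind directions, object orientations and times of day are all recorded as points of the unit circle $\mathbb{S}^1$. A mean direction can summarize such a response poorly, which makes its whole conditional distribution the natural target of regression. The ANGLE framework of \citet{angle} learns this distribution by fitting a generative model under a circular energy score.

Suppose, for example, that such a model is fitted to wind directions in one region and then used in a neighboring one. Two results of \citet{angle} address this situation. Their Theorem 1 says that a correctly specified population fit recovers the conditional distribution on the training support. Their Theorem 5 says that, for real analytic link functions, the distribution on the support determines the distribution beyond it. The first follows quickly from strict propriety. The second rests on a long identifiability analysis, and it is the main theorem considered here.

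Our proof starts from the observation that the theorem concerns distributions, so the parameters never have to be recovered. We apply analytic continuation to the functions $x\mapsto\E[\exp(\iota rY)\mid X=x]$, $r\in\mathbb{Z}$, instead of to the link. Two models with the same conditional distributions share these functions automatically. The outcome is as follows.

\begin{enumerate}
\item[(a)] \textit{One proof for four classes.} The extrapolability theorem (Theorem~\ref{thm:extrap}) follows from one termwise integration of a Taylor series, the identity theorem, and the uniqueness of trigonometric moments. The whole proof is in Appendix~\ref{app:main}.
\item[(b)] \textit{Fewer hypotheses and a stronger conclusion.} The link need not be monotone, the noise may be discrete or wind around the circle, and the two models may come from different classes. Agreement holds on their entire common domain (Theorem~\ref{thm:cont}). This settles a case that the original argument leaves out (Remark~\ref{rem:nonid}).
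\item[(c)] \textit{A self-contained guarantee for the fitted model.} We also prove the population level guarantee (Theorem~\ref{thm:pop}) and a criterion for strict propriety (Lemma~\ref{lem:proper}), and combine the results in Corollary~\ref{cor:fit}. These two proofs use standard arguments, for which we claim no novelty.
\end{enumerate}

\subsection{Background}

Engression and distributional extrapolability are due to \citet{shen}, who obtain extrapolation for monotone pre-additive noise models by first identifying their components. \citet{sola} take the same route for interaction models observed along coordinate axes. The closest work is \citet{angle}, which contains the only proof of the circular theorem that we know. Both of our tools appear there in other roles: trigonometric moments begin the identification of the post-additive models, and the identity theorem continues the link once it has been identified.

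It is an old idea that averaging an analytic function over a bounded random variable gives an analytic function, which is then determined by its values on an open set. The idea is used for specification testing by \citet{bierens} and \citet{sw}, and for random coefficient models by \citet{fox}. Our contribution is to show that it makes the identifiability analysis unnecessary in the present problem. The Fourier criterion of Lemma~\ref{lem:proper} is known from the theory of characteristic kernels \citep{fukumizu,sriperumbudur,steinwart}, and Theorem~\ref{thm:pop} is the circular form of \citet[Proposition 1]{shen}.

\subsection{Organization and Notations}

Sec.~\ref{sec:method} recalls the models, the loss and the population level guarantee. Sec.~\ref{sec:extrap} states the extrapolation results, and Sec.~\ref{sec:disc} compares the two proofs. All proofs are in Appendix~\ref{app:proofs}.

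We identify $\mathbb{S}^1$ with $[0,2\pi)$ and write $\iota=\sqrt{-1}$. The trigonometric moments of a distribution $\PP$ on $\mathbb{S}^1$ are $\psi_{\PP}(r)=\int e^{\iota r\theta}\,\PP(d\theta)$, $r\in\mathbb{Z}$. The training pair $(X,Y)$ has distribution $\PP_{\mathrm{tr}}$, and $X$ has distribution $\PP_X$ with support $\cX\subset\R^d$. The set of points within distance $\delta$ of $\cX$ is $\cX_\delta$. The noise $\eps$ is uniform on $[0,1]$ and independent of $X$. A complex-valued function is called real analytic if its real and imaginary parts are.

\section{Methodology}\label{sec:method}

A generative model is a measurable map $M(x,\eps)$ with values in $[0,2\pi)$. We denote its distribution at $x$ by $\PP_M(\cdot|x)$ and the moments of that distribution by $\psi_M(r|x)$. Let $\mathcal{G}$ be a class of real-valued links on an open interval $\cI$, let $\mathcal{H}$ be a class of noise maps $h:[0,1]\to\R$, and let $\mathcal{B}\subset\R^d$. The wrapped post-additive and pre-additive classes of \citet{angle} are
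\begin{equation}\label{eq:classes}
\begin{aligned}
\Mpost{1}&=\bigl\{\bigl(g(\beta^\top x)+h(\eps)\bigr)\bmod 2\pi \mid g\in\mathcal{G},\ h\in\mathcal{H},\ \beta\in\mathcal{B}\bigr\},\\
\Mpre{1}&=\bigl\{g\bigl(\beta^\top x+h(\eps)\bigr)\bmod 2\pi \mid g\in\mathcal{G},\ h\in\mathcal{H},\ \beta\in\mathcal{B}\bigr\}.
\end{aligned}
\end{equation}
The other two classes, $\Mpost{2}$ and $\Mpre{2}$, are the subclasses in which $g$ takes values in $[0,2\pi)$.

Let $\mathrm{d}$ be the geodesic or the chordal distance on $\mathbb{S}^1$, and let $\mathcal{F}:[0,\pi]\to\R$ be continuous. The generalized circular energy score (GCES) is
\begin{equation}\label{eq:gces}
\ES(\PP,\theta)=\E\bigl[\mathcal{F}(\mathrm{d}(\theta,\Theta))\bigr]-\tfrac12\E\bigl[\mathcal{F}(\mathrm{d}(\Theta,\Theta^*))\bigr],
\end{equation}
with $\Theta,\Theta^*$ drawn independently from $\PP$. It is strictly proper if
\[
\Delta(\PP,\QQ)=\int\bigl[\ES(\PP,\theta)-\ES(\QQ,\theta)\bigr]\,\QQ(d\theta)
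\]
is positive whenever $\PP\neq\QQ$. A population minimizer over a class $\cM$ of generative models is a member of $\cM$ that minimizes the risk $R(M)=\E[\ES(\PP_M(\cdot|X),Y)]$.

\begin{theorem}[Population level guarantee; Theorem 1 of \citealp{angle}]\label{thm:pop}
Let the GCES be strictly proper, and let some $M_0\in\cM$ satisfy $\PP_{M_0}(\cdot|x)=\PP_{\mathrm{tr}}(\cdot|x)$ for all $x\in\cX$. Then every population minimizer $\widetilde M$ satisfies $\PP_{\widetilde M}(\cdot|x)=\PP_{\mathrm{tr}}(\cdot|x)$ for $\PP_X$-almost every $x$.
\end{theorem}

Lemma~\ref{lem:proper} says exactly which scores are strictly proper, and shows that the chordal score is one of them.

\section{Extrapolation}\label{sec:extrap}

All four classes consist of models of the form
\begin{equation}\label{eq:general}
M(x,\eps)=\Bigl(g\bigl(\beta^\top x+a(\eps)\bigr)+b(\eps)\Bigr)\bmod 2\pi,
\end{equation}
with $(a,b)=(0,h)$ for post-additive noise and $(a,b)=(h,0)$ for pre-additive noise. We call \eqref{eq:general} an \emph{analytic model} if $g:\cI\to\R$ is real analytic, $\beta\in\R^d$, the maps $a,b:[0,1]\to\R$ are measurable, and $a$ is bounded. With $K$ the closure of the range of $a$, its \emph{domain} is
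\[
\Omega_M=\{x\in\R^d\mid \beta^\top x+K\subset\cI\}.
\]
For a model in \eqref{eq:classes} with $h$ continuous, this is exactly the set of $x$ at which $M(x,\eps)$ is defined for all $\eps\in[0,1]$.

\begin{definition}[Extrapolation uncertainty; \citealp{shen,angle}]\label{def:U}
Let $\mathrm{D}$ be a nonnegative discrepancy between distributions that vanishes exactly when they are equal. For a class $\cM$ and $\delta>0$, set
\[
U_{\cM}(\delta)=\sup\,\mathrm{D}\bigl(\PP_{M_1}(\cdot|x^*),\PP_{M_2}(\cdot|x^*)\bigr).
\]
The supremum runs over all $M_1,M_2\in\cM$ whose conditional distributions agree at every point of $\cX$, and all $x^*\in\cX_\delta$ at which both models are defined.
\end{definition}

The last clause is implicit in \citet{angle}, whose theorem gives the links the domain $\cI$; see Remark~\ref{rem:radius}. Their assumptions are the following.

\begin{assumption}\label{as:X}
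$\cX$ is compact, and $X$ has a density that is bounded and positive on a nonempty open convex set $\cX'\subseteq\cX$.
\end{assumption}

\begin{assumption}\label{as:g}
Each $g\in\mathcal{G}$ is smooth and non-constant, and has compact convex support with nonempty interior. In the pre-additive classes it is also strictly monotone.
\end{assumption}

\begin{assumption}\label{as:h}
$\mathcal{H}$ consists of the bounded, differentiable, strictly increasing maps $h:[0,1]\to\R$ with $h(1/2)=0$ and $h(1)-h(0)<2\pi$.
\end{assumption}

\begin{assumption}\label{as:B}
$\mathcal{B}$ consists of the unit vectors whose first coordinate is positive.
\end{assumption}

\begin{theorem}[Extrapolability]\label{thm:extrap}
Let Assumptions \ref{as:X}--\ref{as:B} hold, and let every $g\in\mathcal{G}$ be real analytic on its domain $\cI$.
\begin{enumerate}
\item[(A)] If $\mathfrak{T}_{\mathrm{post}}=\{\beta^\top x\mid x\in\cX,\ \beta\in\mathcal{B}\}$ lies in $\cI$, then
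\[
U_{\Mpost{1}}(\delta)=U_{\Mpost{2}}(\delta)=0\quad\text{for every }\delta>0.
\]
\item[(B)] If $\mathfrak{T}_{\mathrm{pre}}=\{\beta^\top x+h(\eps)\mid x\in\cX,\ \eps\in[0,1],\ \beta\in\mathcal{B},\ h\in\mathcal{H}\}$ lies in $\cI$, then
\[
U_{\Mpre{1}}(\delta)=U_{\Mpre{2}}(\delta)=0\quad\text{for every }\delta>0.
\]
\end{enumerate}
\end{theorem}

Theorem 5 of \citet{angle} asserts these equalities, under the same hypotheses, for all $\delta$ up to some $\delta_0>0$. We obtain them as a special case of the next result.

\begin{theorem}[Continuation of conditional distributions]\label{thm:cont}
Let $M_1,M_2$ be analytic models and put $\Omega=\Omega_{M_1}\cap\Omega_{M_2}$. If $\PP_{M_1}(\cdot|x)=\PP_{M_2}(\cdot|x)$ for Lebesgue-almost every $x$ in a nonempty open set $O\subset\Omega$, then this equality holds for every $x\in\Omega$.
\end{theorem}

Since almost everywhere agreement suffices, Theorem~\ref{thm:cont} applies directly to the conclusion of Theorem~\ref{thm:pop}.

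\begin{corollary}\label{cor:fit}
In the setting of Theorem~\ref{thm:pop}, let Assumption~\ref{as:X} hold and let $\cM$ consist of analytic models whose domains contain $\cX$. Then $\PP_{\widetilde M}(\cdot|x)=\PP_{M_0}(\cdot|x)$ at every point of $\Omega_{\widetilde M}\cap\Omega_{M_0}$, which is an open convex neighborhood of $\cX$.
\end{corollary}

Two remarks clarify the scope of Theorem~\ref{thm:extrap}. Neither is used in its proof.

\begin{remark}[Identifiability can fail]\label{rem:nonid}
Let $\cI$ be a bounded open interval containing $\mathfrak{T}_{\mathrm{pre}}$. Take $h(\eps)=\eps-1/2$ and $g_k(t)=2\pi kt$ on $\cI$, for $k=1,2,\dots$. Then $g_k(\beta^\top x+h(\eps))$ is uniform on an interval of length $2\pi k$, so the wrapped response is uniform on $\mathbb{S}^1$ for all $k$, $\beta$ and $x$. Thus the hypotheses of part (B) do not identify the link in $\Mpre{1}$, even up to an additive constant. For $d\geq2$ they do not identify $\beta$ either. The original proof for this class invokes Theorem 6(C) of \citet{angle}, which assumes that the unwrapped response stays in an interval shorter than $2\pi$. Their Theorem 5 makes no such assumption, and our proof does not need it.
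\end{remark}

\begin{remark}[The radius $\delta_0$]\label{rem:radius}
A radius serves only to keep the argument of the link inside $\cI$. Any two given models are defined on all of some $\cX_{\delta_0}$, because their domains are open and contain the compact set $\cX$. The original proof constructs a radius of this kind, which depends on the pair. If the closure of the relevant set $\mathfrak{T}$ lies in $\cI$, then any positive $\delta_0<\operatorname{dist}(\mathfrak{T},\R\setminus\cI)$ serves the whole class, since $\|\beta\|=1$. The last clause of Definition~\ref{def:U} then excludes nothing for $\delta\leq\delta_0$.

In general that clause cannot be avoided by extending the links smoothly beyond $\cI$. Take $d=1$ and $\cX=[-1,1]$. The ranges of the maps in $\mathcal{H}$ have union $(-2\pi,2\pi)$, so we may take $\cI=\mathfrak{T}_{\mathrm{pre}}=(-c,c)$ with $c=1+2\pi$. Given $\delta>0$, choose $h\in\mathcal{H}$ with $h(1)>2\pi-\delta$. At $x^*=1+\delta$, the argument $x^*+h(\eps)$ exceeds $c$ with positive probability. Let $g_1(t)=\pi+\arctan t$, and obtain $g_2$ from $g_1$ by adding $e^{-1/(t-c)}$ for $t>c$. Both are smooth increasing maps into $[0,2\pi)$ that extend the same analytic link on $\cI$. Yet $g_1(x^*+h(\eps))$ and $g_2(x^*+h(\eps))$ have different expectations, and hence different distributions.
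\end{remark}

\section{Discussion}\label{sec:disc}

The original proof first recovers $(g,\beta,h)$ through a four-part identifiability theorem. This involves lifting distributions from the circle to the line, tracking multiples of $2\pi$, matching medians and quantiles, comparing gradients, and invoking the single-index identifiability theorem of \citet{lin}. Only then is the link continued, separately for the bounded and the wrapped classes. Continuing the moments removes all of these preliminary steps, and the only step added is a termwise integration. Wrapping needs no attention because $e^{\iota r\theta}$ is $2\pi$-periodic. Of Assumptions \ref{as:X}--\ref{as:B}, the proof of Theorem~\ref{thm:extrap} uses only that $\cX$ has an interior point and that each $h$ is continuous.

Like the original, the argument is a uniqueness statement at the population level and gives no finite-sample error bound. It does not replace identifiability when the parameters themselves are of interest. It also does not reach the results of \citet{shen}, whose links need not be analytic, or those of \citet{sola}, whose training support has empty interior.

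\appendix
\section*{Appendix}
\section{Mathematical Proofs}\label{app:proofs}

\subsection{Auxiliary Results}

We use three textbook facts; see \citet[Chapter I]{katznelson} for the first and \citet[Chapters 1--2]{krantz} for real analytic functions.

\begin{enumerate}
\item[(F1)] The Ces\`aro means of the Fourier series of a continuous function on $\mathbb{S}^1$ converge to it uniformly (Fej\'er's theorem). Consequently, two distributions on $\mathbb{S}^1$ with the same trigonometric moments are equal.
\item[(F2)] A real analytic function on an open interval $\cI$ extends holomorphically to an open subset of $\mathbb{C}$ containing $\cI$. If $f$ is holomorphic near the closed disc of radius $\rho$ about $u$, and $|f|\leq C$ on that disc, then $f(u+s)=\sum_{n\geq0}f^{(n)}(u)s^n/n!$ for $|s|<\rho$, and $|f^{(n)}(u)|/n!\leq C\rho^{-n}$ (Cauchy's estimate).
\item[(F3)] A real analytic function on a connected open subset of $\R^d$ that vanishes on a nonempty open subset vanishes identically (the identity theorem).
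\end{enumerate}

The following lemma serves only to verify the hypothesis of Theorem~\ref{thm:pop} for a given score. None of the three theorems depends on it.

\begin{lemma}[Strict propriety]\label{lem:proper}
Put $\kappa(u)=\mathcal{F}(\mathrm{d}(u,0))$ and $w_r=-\pi^{-1}\int_0^{2\pi}\kappa(u)\cos(ru)\,du$. The GCES is strictly proper on the Borel probability measures on $\mathbb{S}^1$ if and only if $w_r>0$ for all $r\geq1$. This holds for the chordal distance with $\mathcal{F}$ the identity.
\end{lemma}

\begin{proof}
The function $\kappa$ is even and continuous on $\mathbb{S}^1$, and $\mathcal{F}(\mathrm{d}(\theta,\theta'))=\kappa(\theta-\theta')$. Let $\mu=\PP-\QQ$, which has total mass zero. Expanding \eqref{eq:gces} and then applying (F1) to $\kappa$ gives
\begin{align*}
\Delta(\PP,\QQ)&=-\frac12\iint\kappa(\theta-\theta')\,\mu(d\theta)\,\mu(d\theta')\\
&=\frac12\lim_{N\to\infty}\sum_{r=1}^{N}\Bigl(1-\frac rN\Bigr)w_r\,\bigl|\psi_{\PP}(r)-\psi_{\QQ}(r)\bigr|^2.
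\end{align*}
If $\PP\neq\QQ$, then (F1) and complex conjugation show that their moments differ at some $r\geq1$. Hence $\Delta(\PP,\QQ)>0$ when all the weights are positive. Conversely, if $\QQ$ is uniform and $\PP$ has density $(1+\cos r\theta)/(2\pi)$, then $\Delta(\PP,\QQ)=w_r/8$, so strict propriety forces $w_r>0$. For the chordal score, $\kappa(u)=2\sin(u/2)$ on $[0,2\pi]$, and
\[
w_r=-\frac1\pi\Bigl(\frac{2}{r+1/2}-\frac{2}{r-1/2}\Bigr)=\frac{8}{\pi(4r^2-1)}>0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:pop}}

\begin{proof}
All risks are finite because $\mathcal{F}$ is bounded. Conditioning on $X$ gives
\[
0\geq R(\widetilde M)-R(M_0)=\E\Bigl[\Delta\bigl(\PP_{\widetilde M}(\cdot|X),\PP_{\mathrm{tr}}(\cdot|X)\bigr)\Bigr].
\]
The integrand is nonnegative, so it vanishes almost surely. By strict propriety, the two conditional distributions are equal wherever it vanishes.
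\end{proof}

\subsection{Proofs of Theorems \ref{thm:extrap} and \ref{thm:cont}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
Let $M$ be an analytic model. A point $x$ lies in $\Omega_M$ exactly when $\beta^\top x+\min K$ and $\beta^\top x+\max K$ both lie in the open interval $\cI$. Hence $\Omega_M$ is open and convex.

Fix $r\in\mathbb{Z}$. We claim that $x\mapsto\psi_M(r|x)$ is real analytic on $\Omega_M$. By (F2), $f=\exp(\iota rg)$ extends holomorphically to an open set $V\subset\mathbb{C}$ containing $\cI$. Let $x_0\in\Omega_M$ and $t_0=\beta^\top x_0$. The set $t_0+K\subset\cI$ is compact, so for some $\rho>0$ its closed $\rho$-neighborhood in $\mathbb{C}$ lies in $V$. Let $C$ bound $|f|$ on that neighborhood. For $x\in\Omega_M$ such that $s=\beta^\top(x-x_0)$ satisfies $|s|<\rho$, we have
\[
\psi_M(r|x)=\E\Bigl[e^{\iota rb(\eps)}f\bigl(t_0+a(\eps)+s\bigr)\Bigr]
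=\sum_{n\geq0}\E\biggl[e^{\iota rb(\eps)}\,\frac{f^{(n)}(t_0+a(\eps))}{n!}\biggr]s^n.
\]
The first equality holds because reduction modulo $2\pi$ does not change $e^{\iota r\theta}$. The second holds by dominated convergence, since (F2) bounds the $n$-th Taylor term by $C(|s|/\rho)^n$ for every $\eps$. So near $x_0$ the moment is a convergent power series in $\beta^\top(x-x_0)$, which proves the claim.

It follows that $\psi_{M_1}(r|x)-\psi_{M_2}(r|x)$ is real analytic on the open convex set $\Omega$. It vanishes almost everywhere on $O$, hence on all of $O$ by continuity, and hence on $\Omega$ by (F3). This holds for every $r\in\mathbb{Z}$, so (F1) gives $\PP_{M_1}(\cdot|x)=\PP_{M_2}(\cdot|x)$ for every $x\in\Omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extrap}]
Each $h\in\mathcal{H}$ is continuous, so every model in the four classes is analytic, with $K=\{0\}$ in part (A) and $K=h([0,1])$ in part (B). The hypothesis on $\mathfrak{T}_{\mathrm{post}}$, respectively $\mathfrak{T}_{\mathrm{pre}}$, says that the domain of every such model contains $\cX$. If two models agree on $\cX$, then Theorem~\ref{thm:cont} with $O=\cX'$ shows that they agree wherever both are defined. Every term of the supremum in Definition~\ref{def:U} is therefore zero.
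\end{proof}

\begin{remark}
Theorem~\ref{thm:extrap} remains true if a model counts as defined at $x^*$ when $M(x^*,\eps)$ is defined only for almost every $\eps$. In that case $\beta^\top x^*+K$ lies in the closure of $\cI$. For $x_0\in\cX$, the half-open segment $[x_0,x^*)$ then lies in the domains of both models, and equality of their moments passes to $x^*$ by bounded convergence.
\end{remark}

\subsection{Proof of Corollary \ref{cor:fit}}

\begin{proof}
By Theorem~\ref{thm:pop}, the conditional distributions of $\widetilde M$ and $M_0$ agree $\PP_X$-almost everywhere. The density of $X$ is positive on $\cX'$, so they agree Lebesgue-almost everywhere on $\cX'$. Apply Theorem~\ref{thm:cont} with $O=\cX'$.
\end{proof}

\end{document}
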